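# A Short Convergence Proof for Adaptive Federated Learning with Local Gossip Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive federated learning slows down when client data are heterogeneous and few clients report in each round. The AFGA algorithm of Wang & Chen (2024) counters this with client re-sampling and gossip averaging. Their main theorem gives it the non-convex rate $\mathcal O(1/\sqrt{R\mathcal IM})$ for $R$ rounds, $\mathcal I$ local steps and $M$ sampled clients. We prove this theorem from two elementary lemmas. The first shows that one round returns the global gradient up to a small bias and centered noise. The second is a deterministic inequality for the server. The proof keeps the original learning rates, weakens the condition on the network, and gives a bound that implies the original one. It also covers the clustered variant CAFGA.

## 1 Introduction

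In federated learning, $N$ clients train a common model while keeping their data local (McMahan et al., 2017). Adaptive methods such as FedAdam (Reddi et al., 2021) and FedAMS (Wang et al., 2022) pass the averaged client update to an Adam-type optimizer on the server. If only $M$ clients work in a round, heterogeneous data create a sampling error that additional local steps do not reduce.

Wang & Chen (2024) designed AFGA to reduce this error. It draws new working clients at every local step and lets neighbors average their models. Their main result (Theorem 4.6 there) takes learning rates $\eta=\Theta(N\sqrt{\mathcal I/M})$ and $\eta_l=\Theta(1/\sqrt{R\mathcal I^2})$ and a mixing parameter $\rho\le M/(M+N)$. Under the assumptions recalled in Section 4, it states that

$$
\frac1R\sum_{r=1}^R\mathbb E\|\nabla f(x_r)\|^2=\mathcal O\Big(\frac{\Delta f+L(\sigma^2+\sigma_g^2)}{\sqrt{R\mathcal IM}}\Big)+\mathcal O\Big(\frac1R\Big[G^2+L^2(1+\rho^2)\sigma_g^2+\frac{\rho^2\sigma^2}{\mathcal I}\Big]\Big)+\widetilde{\mathcal O}\Big(\frac1{R^{3/2}}\Big).\tag{1}
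$$

Here $\mathcal O$ hides the optimizer's hyperparameters, and $\widetilde{\mathcal O}$ hides all problem-dependent constants.

The original proof uses nine lemmas and more than eighty numbered equations. It couples two consensus recursions, diagonalizes the resulting $2\times2$ system, and distinguishes dense from sparse networks. It then expands the objective along an auxiliary sequence and telescopes the changes in the preconditioner.

In this work we show that these steps can all be omitted. Our contributions are the following.

- We bound a whole round through one scalar, the largest root-mean-square norm of the stacked gradients. This scalar satisfies a single linear inequality, which replaces the consensus recursions (Lemma B.1).
- We treat the server on each sample path. The prescribed local learning rate keeps the preconditioner within $\mathcal O(R^{-1/2})$ of a constant, and one summation by parts handles the momentum (Lemma B.2).
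- We obtain (1) without its middle term, with an explicit remainder, and under a weaker network condition. The same two lemmas prove the theorem for CAFGA.

The proof is in Appendices A and B and relies on no result from the cited papers.

## 2 Related Work

**Adaptive federated learning.** The closest work is Wang & Chen (2024), and we know of no other proof of their theorem. Viewing the client update as an inexact gradient for a server optimizer follows Reddi et al. (2021) and Karimireddy et al. (2020a). Splitting that update into gradient, drift and noise is standard; see Karimireddy et al. (2020b) and, for a recent AdaGrad-type method, Wang, Dadras & Yurtsever (2026). It is also standard to reveal the reporting clients only after the local trajectories, as in Wang, Huang, Johansson & Pu (2026). These last five papers do not treat gossip.

**Momentum and preconditioning.** Zaheer et al. (2018) analyze Adam in a regime where the stabilizer $\epsilon$ controls the variation of the preconditioner. Choi et al. (2019) point out that Adam with large $\epsilon$ approximates momentum SGD. Our summation by parts is the device that Alacaoglu et al. (2020) use for Adam-type methods. We bound its boundary term at the extrapolated point familiar from heavy-ball analysis (Ghadimi et al., 2015).

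**Decentralized learning.** Unrolling gossip in powers of the mixing matrix is a standard technique (Lian et al., 2017; Wang & Joshi, 2021). Guo et al. (2022) analyze gossip within clusters combined with a non-adaptive server. Our contribution is to combine these known tools so that the consensus error needs no recursion of its own.

## 3 The Method

### 3.1 Preliminaries

The objective is $f=\frac1N\sum_{i=1}^Nf_i$ on $\mathbb R^d$. We write $f_*=\inf f>-\infty$ and $\Delta f=f(x_1)-f_*$, where $x_1$ is the initial point. Client $i$ has unbiased stochastic gradients $\nabla f_i(x;\xi)$.

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|\cdot\|_2$ is the spectral norm. We set $p=M/N$ and $J=\frac1N\mathbf 1\mathbf 1^\top$.

### 3.2 AFGA

**Client re-sampling and gossip.** In round $r$, every client starts from $x^i_{r,0}=x_r$. For $t=0,\dots,\mathcal I-1$, the clients in a set $\mathcal S_{r,t}$ take a gradient step, and then all clients mix their models:

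$$
x^i_{r,t+1}=\sum_{j=1}^NW_{ij}\big(x^j_{r,t}-\eta_l\,\mathbb I\{j\in\mathcal S_{r,t}\}\,g^j_{r,t}\big),\qquad g^j_{r,t}=\nabla f_j(x^j_{r,t};\xi^j_{r,t}).
$$

The clients in a further set $\mathcal S_r$ report to the server, which forms $\Delta_r=\frac1M\sum_{i\in\mathcal S_r}(x^i_{r,\mathcal I}-x_r)$. As in the original analysis, each set is a uniform $M$-subset of $[N]$, and all sets and data samples are mutually independent.

**Server update.** Fix $\beta_1,\beta_2\in[0,1)$ and $\epsilon>0$, and let $m_0=v_0=\widehat v_0=0$. With coordinatewise operations,

$$
\begin{aligned}
m_r&=\beta_1m_{r-1}+(1-\beta_1)\Delta_r,& v_r&=\beta_2v_{r-1}+(1-\beta_2)\Delta_r^2,\\
\widehat v_r&=\max(\widehat v_{r-1},v_r),& x_{r+1}&=x_r+\eta\,m_r/a_r .
\end{aligned}
$$

We cover both usual denominators. If $a_r=\sqrt{\widehat v_r+\epsilon}$, put $\tau=\sqrt\epsilon$. If $a_r=\sqrt{\widehat v_r}+\epsilon$, put $\tau=\epsilon$. In either case,

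$$
\tau\le a_r\le\tau+\sqrt{\widehat v_r}.\tag{2}
$$

## 4 Convergence Analysis

We use the five assumptions of Wang & Chen (2024).

**Assumption 4.1.** Every $\nabla f_i$ is $L$-Lipschitz, with $L>0$.

**Assumption 4.2.** For all $i$ and $x$, $\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$.

**Assumption 4.3.** For all $i$, $x$ and $\xi$, $\|\nabla f_i(x;\xi)\|\le G$.

**Assumption 4.4.** For all $x$, $\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_g^2$.

**Assumption 4.5** (Spectral gap). The matrix $W$ is doubly stochastic, and $\|W-J\|_2\le\rho<1$.

Double stochasticity gives $\|W\|_2\le1$ and $WJ=JW=J$. Hence $W^k-J=(W-J)^k$ for $k\ge1$. We abbreviate $\nu^2=\sigma^2+\sigma_g^2$.

**Theorem 4.6** (Convergence of AFGA). *Let Assumptions 4.1–4.5 hold, let $\eta=c_1N\sqrt{\mathcal I/M}$ and $\eta_l=c_2/\sqrt{R\mathcal I^2}$, and suppose that*

$$
\frac{\rho}{1-\rho}\le\sqrt{p\,\mathcal I}.\tag{3}
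$$

*Then for every $R\ge1$,*

$$
\frac1R\sum_{r=1}^R\mathbb E\|\nabla f(x_r)\|^2\le C\,\frac{\Delta f+L\nu^2}{\sqrt{R\mathcal IM}}+\frac{C}{R^{3/2}}\bigg[\frac{G^4\nu^2}{L(\mathcal IM)^{3/2}}+G^2(L^2\mathcal IM+G^2)^{3/2}\bigg].\tag{4}
$$

*The constant $C$ depends only on $\beta_1$, $\epsilon$, and positive upper and lower bounds for $c_1,c_2$.*

**Corollary 4.7.** *In the same setting, regard $\Delta f,L,G,\nu$ as constants. There is a $C'$ such that the left side of (4) is $\mathcal O(1/\sqrt{R\mathcal IM})$ for $R\ge C'\mathcal IM$, uniformly in $\mathcal I,M,N$. If $c_2$ is small enough in terms of $c_1,\beta_1,\epsilon,L,G$, one can take $C'=1$.*

*Remark 4.8.* Theorem 4.6 contains the original theorem. The hypothesis $\rho\le M/(M+N)$ says that $\rho/(1-\rho)\le p$, and this implies (3) because $p\le1\le\mathcal I$. The two terms of (4) are the first and third terms of (1), and the middle term of (1) is nonnegative.

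*Remark 4.9.* Condition (3) admits every $\rho<1$ once $\mathcal I\ge\frac NM\big(\frac\rho{1-\rho}\big)^2$. More local steps can therefore compensate for a sparse network. The bound (4) also has no explicit dependence on the dimension $d$.

## 5 Clustered-clients AFGA

CAFGA divides the clients into $K$ clusters $\mathcal V_k$ of size $n$. Each sampled set is a union of independent uniform $m$-subsets, one from each cluster, so $N=Kn$ and $M=Km$. The matrix $W$ is block diagonal.

Two assumptions change. In place of Assumption 4.5, each block $W_k$ is doubly stochastic with $\|W_k-\frac1n\mathbf 1\mathbf 1^\top\|_2\le\rho<1$. In place of Assumption 4.4, the cluster objectives $\bar f_k=\frac1n\sum_{i\in\mathcal V_k}f_i$ satisfy, for some $\alpha\ge1$ and all $x$,

$$
\frac1n\sum_{i\in\mathcal V_k}\|\nabla f_i(x)-\nabla\bar f_k(x)\|^2\le\sigma_k^2,\qquad\frac1K\sum_{k=1}^K\|\nabla\bar f_k(x)\|^2\le\alpha^2\|\nabla f(x)\|^2+\sigma_c^2 .
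$$

**Theorem 5.1** (Convergence of CAFGA). *With these changes, Theorem 4.6 holds for CAFGA with $\nu^2=\sigma^2+\sigma_c^2+\frac1K\sum_k\sigma_k^2$, where the constant in the remainder may also depend on $\alpha$. If instead $\eta=c_1n\sqrt{\mathcal I/m}$, then (4) holds with $m$ in place of $M$.*

As in Remark 4.8, the second statement implies Theorem D.3 of Wang & Chen (2024). The first improves its leading term by a factor of $\sqrt K$.

## 6 Conclusions and Future Works

The convergence of AFGA follows from one moment estimate for the clients and one deterministic inequality for the server. The proof also shows that, at the prescribed learning rates and for large $R$, the server behaves like the heavy-ball method. The rate therefore does not explain the practical benefit of adaptivity, and its constants deteriorate as $\epsilon\to0$, as the original ones do. We do not treat the communication-adapted variants of Wang & Chen (2024), whose gossip graph depends on the sampled clients.

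## A Proof of Theorem 4.6 and Theorem 5.1

**Preliminaries for the proof.** Write $\nabla_r=\nabla f(x_r)$, and let $\mathbb E_r$ denote expectation given all rounds before round $r$. Define

$$
h=\eta_l\mathcal I,\qquad u_r=-\frac{\Delta_r}{hp},\qquad\gamma=\frac{\eta hp}{\tau},\qquad\delta=\frac{hG}\tau,\qquad\kappa=\frac{L\gamma}{2(1-\beta_1)^2}+\delta^2 .
$$

The vector $u_r$ estimates $\nabla_r$, and $\gamma$ is the effective step size. Let $A=\frac1R\sum_r\mathbb E\|\nabla_r\|^2$. Assumptions 4.3 and 4.4 give

$$
A\le G^2,\qquad Q_r^2:=\sigma^2+\frac1N\sum_{i=1}^N\|\nabla f_i(x_r)\|^2\le\|\nabla_r\|^2+\nu^2.\tag{5}
$$

*Proof of Theorem 4.6.* First consider any learning rates for which

$$
\max\{\kappa,\;L^2h^2\}\le\tfrac1{140}.\tag{6}
$$

Apply Lemma B.1, using $xy\le\frac14x^2+y^2$ for the first bound below and $\|x+y+z\|^2\le3(\|x\|^2+\|y\|^2+\|z\|^2)$ for the second:

$$
\mathbb E_r\langle\nabla_r,u_r\rangle\ge\tfrac34\|\nabla_r\|^2-4L^2h^2Q_r^2,\qquad\mathbb E_r\|u_r\|^2\le3\|\nabla_r\|^2+\Big(\frac{27}{\mathcal IM}+12L^2h^2\Big)Q_r^2 .
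$$

Take expectations in Lemma B.2, divide by $R$, and insert these bounds. By (5) and $12\kappa\le1$,

$$
\frac A2\le\frac{\Delta f}{\gamma R}+3\kappa A+\Big(\frac{27\kappa}{\mathcal IM}+5L^2h^2\Big)(A+\nu^2).
$$

The coefficient of $A$ on the right is at most $30\kappa+5L^2h^2\le\frac14$. Therefore

$$
A\le\frac{4\Delta f}{\gamma R}+\Big(\frac{108\,\kappa}{\mathcal IM}+20L^2h^2\Big)\nu^2.\tag{7}
$$

Now take the learning rates of the theorem, and let $\mathcal O$ hide only constants of the kind allowed for $C$. Then

$$
h=\frac{c_2}{\sqrt R},\qquad\gamma=\frac{c_1c_2}\tau\sqrt{\frac{\mathcal IM}R},\qquad\kappa=\mathcal O\Big(L\sqrt{\frac{\mathcal IM}R}+\frac{G^2}R\Big).
$$

So (6) holds for $R\ge R_0:=C_0(L^2\mathcal IM+G^2)$, with a suitable constant $C_0\ge1$ of the same kind. For such $R$, (7) gives

$$
A=\mathcal O\Big(\frac{\Delta f+L\nu^2}{\sqrt{R\mathcal IM}}+\frac{L^2\nu^2}R+\frac{G^2\nu^2}{R\mathcal IM}\Big).\tag{8}
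$$

This implies (4), because $R\ge L^2\mathcal IM$ and the AM–GM inequality give, respectively,

$$
\frac{L^2}R\le\frac L{\sqrt{R\mathcal IM}},\qquad\frac{G^2}{R\mathcal IM}\le\frac L{\sqrt{R\mathcal IM}}+\frac{G^4}{L(R\mathcal IM)^{3/2}} .
$$

For $R<R_0$, (4) follows from $A\le G^2\le G^2(R_0/R)^{3/2}$. $\square$

*Proof of Corollary 4.7.* The bound (8) holds whenever (6) does, and it is $\mathcal O(1/\sqrt{R\mathcal IM})$ when $R\ge\mathcal IM$. So $C'=\max\{1,C_0(L^2+G^2)\}$ works. Moreover, for $R\ge\mathcal IM$ we have $h\le c_2$ and $\gamma\le c_1c_2/\tau$, so a small $c_2$ ensures (6) throughout this range. $\square$

*Proof of Theorem 5.1.* Let $J$ now be block diagonal with blocks $\frac1n\mathbf 1\mathbf 1^\top$. Then $\|W-J\|_2\le\rho$ and $W^k-J=(W-J)^k$ still hold. The sampling facts (9) below also hold, since the covariance of the indicator vector is block diagonal with each block at most $p\mathbf I$. Both lemmas therefore apply with the same proofs.

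Decomposing the variance within each cluster turns (5) into $Q_r^2\le\alpha^2\|\nabla_r\|^2+\nu^2$. Thus (7) holds once $\frac1{140}$ in (6) is replaced by $\frac1{140\alpha^2}$, which changes only $C_0$. This proves the first statement.

For $\eta=c_1n\sqrt{\mathcal I/m}$ we have $\gamma=\frac{c_1c_2}\tau\sqrt{\mathcal Im/R}$. Use $1/M\le1/m$ in (7), and continue with $m$ in place of $M$. $\square$

## B Supporting Lemmas

### B.1 Lemma for the clients

Let $s\in\{0,1\}^N$ be the indicator vector of a uniform $M$-subset. Its covariance matrix has diagonal entries $p(1-p)$, equal off-diagonal entries, and zero row sums. It therefore equals $p\frac{N-M}{N-1}(\mathbf I-J)\preceq p\mathbf I$, or zero if $N=1$. Hence, for every fixed $B\in\mathbb R^{N\times d}$,

$$
\mathbb Es=p\mathbf 1,\qquad J(s-p\mathbf 1)=0,\qquad\mathbb E\|B^\top(s-p\mathbf 1)\|^2\le p\|B\|^2.\tag{9}
$$

**Lemma B.1** (One round). *We always have $\|\Delta_r\|\le hG$. If $Lh\le\frac12$ and (3) holds, then $u_r=\nabla_r+\zeta_r+b_r$, where*

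$$
\mathbb E_r\zeta_r=0,\qquad\mathbb E_r\|\zeta_r\|^2\le\frac{9Q_r^2}{\mathcal IM},\qquad\mathbb E_r\|b_r\|^2\le4L^2h^2Q_r^2 .
$$

*Proof.* Condition on the earlier rounds, and write $\|\cdot\|_{\rm rms}=(\mathbb E_r\|\cdot\|^2)^{1/2}$, which is a norm. Let $Y_t$ be the matrix with rows $x^i_{r,t}-x_r$, and $H_t$ the matrix with rows $\mathbb I\{i\in\mathcal S_{r,t}\}g^i_{r,t}$. Let $s$ be the indicator vector of $\mathcal S_r$. Since $Y_0=0$ and $Y_{t+1}=W(Y_t-\eta_lH_t)$,

$$
Y_t=-\eta_l\sum_{k<t}W^{t-k}H_k,\qquad\|Y_t\|\le\eta_l\sum_{k<t}\|H_k\|,\qquad\Delta_r=\frac1MY_{\mathcal I}^\top s.\tag{10}
$$

The first claim follows from $\|H_k\|\le\sqrt MG$ and $\|s\|=\sqrt M$.

**Size of the gradients.** Put $e^i_t=\nabla f_i(x^i_{r,t})-\nabla f_i(x_r)$ and $\tilde g^i_t=g^i_{r,t}-e^i_t$. Split $H_t=\tilde H_t+E_t$ accordingly, keeping the rows outside $\mathcal S_{r,t}$ zero.

Given the local steps before step $t$, the vectors $\tilde g^i_t$ are independent of each other and of $\mathcal S_{r,t}$. They have means $\nabla f_i(x_r)$ and variances at most $\sigma^2$. Hence $\|\tilde H_t\|_{\rm rms}^2\le pNQ_r^2=MQ_r^2$.

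Let $q=\max_{t<\mathcal I}\|H_t\|_{\rm rms}$, which is finite. Smoothness gives $\|E_t\|\le L\|Y_t\|$, so $\|E_t\|_{\rm rms}\le Lhq$ by (10). Thus $q\le\sqrt MQ_r+Lhq$. Since $Lh\le\frac12$,

$$
q\le2\sqrt M\,Q_r.\tag{11}
$$

**Decomposition.** Substitute $s=p\mathbf 1+(s-p\mathbf 1)$ into (10). We have $\mathbf 1^\top W^k=\mathbf 1^\top$, and (9) gives $(s-p\mathbf 1)^\top W^k=(s-p\mathbf 1)^\top(W-J)^k$ for $k\ge1$. With $Z=\sum_{t<\mathcal I}(W-J)^{\mathcal I-t}H_t$, this yields

$$
u_r=\underbrace{\frac1{\mathcal IM}\sum_{t<\mathcal I}\sum_{i\in\mathcal S_{r,t}}\tilde g^i_t}_{T_1}+\underbrace{\frac1{\mathcal IM}\sum_{t<\mathcal I}\sum_{i\in\mathcal S_{r,t}}e^i_t}_{T_2}+\underbrace{\frac{Z^\top(s-p\mathbf 1)}{p\,\mathcal IM}}_{T_3}.
$$

**Bounding $T_1$.** Given the steps before $t$, the average $\frac1M\sum_{i\in\mathcal S_{r,t}}\tilde g^i_t$ has mean $\nabla_r$. By the law of total variance and (9), its variance is at most

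$$
\frac{\sigma^2}M+\frac p{M^2}\sum_{i=1}^N\|\nabla f_i(x_r)\|^2=\frac{Q_r^2}M .
$$

So $T_1-\nabla_r$ is an average of $\mathcal I$ martingale differences. It has mean zero, and $\|T_1-\nabla_r\|_{\rm rms}\le Q_r/\sqrt{\mathcal IM}$.

**Bounding $T_2$.** By Cauchy–Schwarz, $\|\sum_{i\in\mathcal S_{r,t}}e^i_t\|\le\sqrt M\|E_t\|$. With (11), this gives $\|T_2\|_{\rm rms}\le Lhq/\sqrt M\le2LhQ_r$.

**Bounding $T_3$.** The local steps do not involve $\mathcal S_r$, so $s$ is independent of $Z$ and $\mathbb E_rT_3=0$. Summing a geometric series gives $\|Z\|_{\rm rms}\le\frac\rho{1-\rho}q$. By (9), (3) and (11),

$$
\|T_3\|_{\rm rms}\le\frac{\sqrt p}{p\,\mathcal IM}\cdot\sqrt{p\,\mathcal I}\cdot2\sqrt MQ_r=\frac{2Q_r}{\sqrt{\mathcal IM}} .
$$

Take $\zeta_r=(T_1-\nabla_r)+T_3$ and $b_r=T_2$. $\square$

### B.2 Lemma for the server

The next inequality holds on every sample path, so the correlation between $\widehat v_r$ and $\Delta_r$ plays no role.

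**Lemma B.2** (Server inequality). *The iterates satisfy*

$$
\sum_{r=1}^R\langle\nabla_r,u_r\rangle\le\frac{\Delta f}\gamma+\frac14\sum_{r=1}^R\|\nabla_r\|^2+\kappa\sum_{r=1}^R\|u_r\|^2 .
$$

*Proof.* Let $w_r=-m_r/(hp)$ and $D_r=\operatorname{diag}(\tau/a_r)$. The server update becomes

$$
w_r=\beta_1w_{r-1}+(1-\beta_1)u_r,\qquad x_{r+1}=x_r-\gamma D_rw_r .
$$

Since $\|\Delta_r\|\le hG$ in every round, all entries of $\widehat v_r$ are at most $h^2G^2$. By (2), the diagonal entries of $D_r$ lie in $[\frac1{1+\delta},1]$. Hence $\|\mathbf I-D_r\|_2\le\delta$ and $\|x_{r+1}-x_r\|\le\gamma\|w_r\|$.

With $\lambda=\beta_1/(1-\beta_1)$ we have $u_r=w_r+\lambda(w_r-w_{r-1})$. As $w_0=0$, summation by parts gives

$$
\sum_{r=1}^R\langle\nabla_r,u_r\rangle=\sum_{r=1}^R\langle\nabla_r,w_r\rangle+\lambda\sum_{r=1}^R\langle\nabla_r-\nabla_{r+1},w_r\rangle+\lambda\langle\nabla_{R+1},w_R\rangle .
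$$

Smoothness bounds each kind of term:

$$
\begin{aligned}
\langle\nabla_r,w_r\rangle&\le\frac{f(x_r)-f(x_{r+1})}\gamma+\frac{L\gamma}2\|w_r\|^2+\delta\|\nabla_r\|\|w_r\|,\\
\lambda\langle\nabla_r-\nabla_{r+1},w_r\rangle&\le\lambda L\gamma\|w_r\|^2,\\
\lambda\langle\nabla_{R+1},w_R\rangle&\le\frac{f(x_{R+1})-f_*}\gamma+\frac{\lambda^2L\gamma}2\|w_R\|^2 .
\end{aligned}
$$

The first and third lines use $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$. In the first, $(x,y)=(x_r,x_{r+1})$. In the third, $(x,y)=(x_{R+1},\,x_{R+1}-\lambda\gamma w_R)$ and $f(y)\ge f_*$.

Add these bounds. The function values telescope to $\Delta f/\gamma$. Using $\delta\|\nabla_r\|\|w_r\|\le\frac14\|\nabla_r\|^2+\delta^2\|w_r\|^2$ and $\frac12+\lambda+\frac{\lambda^2}2=\frac1{2(1-\beta_1)^2}$, we obtain the claim with $\sum_r\|w_r\|^2$ in place of $\sum_r\|u_r\|^2$.

Finally, convexity gives $\|w_r\|^2\le\beta_1\|w_{r-1}\|^2+(1-\beta_1)\|u_r\|^2$. Summing over $r$ shows that $\sum_r\|w_r\|^2\le\sum_r\|u_r\|^2$. $\square$
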